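\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Epo}{\mathcal{E}}
\newcommand{\bp}{\mathbf{p}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\begin{document}

\begin{center}
\LARGE An elementary proof of the convergence rates of Wasserstein GANs for dependent observations
\end{center}

\begin{center}
Claude. Autonomous unpublished manuscript
\end{center}

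\begin{abstract}
We give a short proof of the bounds of Haas and Richter on the excess Bayes risk of unconditional and conditional Wasserstein generative adversarial networks (WGANs) with $\beta$-mixing observations. The bounds in expectation and with high probability are obtained under the original assumptions and with the original rates. The estimation error is controlled by one inequality for a smoothed maximum, which replaces bracketing theory, coupling and Talagrand's inequality. The approximation error is controlled by a maximum of penalized Taylor polynomials, which replaces the usual partition of unity. No theorem on empirical processes or on neural networks is imported.
\end{abstract}

\section{Introduction}

A Wasserstein GAN (cf.\ \cite{wgan}) learns to sample from an unknown distribution $\IP^X$. It fits a neural network $g$, the \emph{generator}, so that for a latent variable $Z$ the law of $g(Z)$ is close to $\IP^X$. Closeness is measured by the largest difference of expectations that a 1-Lipschitz network, the \emph{critic}, can detect. The conditional WGAN does the same for $\IP^{X|Y}$ by passing $Y$ to both networks.

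For independent observations and fixed network classes, this estimator was analyzed in \cite{biau}. Haas and Richter \cite[Theorems 3.4 and 4.3]{hr} obtained convergence rates for growing networks and absolutely regular observations. Their proof combines the bracketing maximal inequality of \cite{dmr,dl}, Berbee's coupling \cite{berbee}, the Klein--Rio version of Talagrand's inequality \cite{kr}, Rio's variance bound (cf.\ \cite{rio}) and the approximation theory of \cite{sh}. We know of no other proof of these theorems. Later work on GANs for time series, such as \cite{lu,lm}, concerns different settings. The recent empirical process bounds in \cite{deb,bn} also rest on coupling.

The aim of this paper is to prove both theorems from first principles. We keep the standard decomposition into approximation and estimation error and the standard count of network parameters. The rest of the argument is replaced as follows.
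\begin{enumerate}
\item The supremum of the empirical process is bounded by one smooth function of a sum of random vectors. Taylor's formula and the definition of $\beta$-mixing control this function over a block of observations.
\item Jensen's inequality for the logarithm joins the blocks. The outcome is a single inequality which contains both the expectation bound and the deviation bound.
\item A H\"older function is approximated by the upper envelope of its penalized Taylor polynomials. ReLU networks compute maxima exactly, so only a bounded number of multiplications has to be approximated.
\end{enumerate}

Several of the devices involved are known. The telescoping argument of Lemma \ref{lem_taylor} goes back to Rio \cite{rio}. Its use for smooth norms by Dedecker and Merlev\`ede \cite{dm} is the closest precursor of our stochastic argument. Exponential bounds derived from smoothness are due to Pinelis \cite{pinelis}. Log-sum-exp smoothing is familiar from \cite{chatterjee,cck}, chaining from \cite{dudley}, and Bernstein's alternating blocks from \cite{yu}. The multiplication network is Yarotsky's \cite{yarotsky}. Our envelope is a higher-order variant of McShane's formula \cite{mcshane}, whose Lipschitz form has been used for networks, for instance in \cite{ef}. We claim no novelty for the approximation rate itself; see \cite{nagler} for sharp rates in terms of width and depth.

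Section \ref{sec_def} defines the estimators. Sections \ref{sec_unc} and \ref{sec_cond} state the theorems for the unconditional and the conditional WGAN, and Section \ref{sec_concl} concludes. The proofs are in the Appendix: Appendix \ref{sec_err} reduces both theorems to a deviation inequality, which is proved in Appendix \ref{sec_dev}.

We use the following notation. For vectors, $|\cdot|_1$ and $|\cdot|_\infty$ are the $\ell^1$-norm and the maximum norm. For a function $f$, $\|f\|_\infty$ is the supremum of $|f|_\infty$ over the relevant domain, and $\|f\|_L$ is the Euclidean Lipschitz constant. We write $\sigma(x)=x_+=\max\{x,0\}$ and $\hat\IP_n^Vf=\frac1n\sum_{i=1}^nf(V_i)$. An $\varepsilon$-net of a function class is a subset that contains, for each member of the class, an element within $\|\cdot\|_\infty$-distance $\varepsilon$. The classes that index our empirical processes have finite nets for every $\varepsilon>0$, so the suprema are measurable.

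\section{The Wasserstein GAN estimators}\label{sec_def}

The setting is that of \cite{hr}. Let $(X_i,Y_i)_{i\in\IZ}$ be strictly stationary with values in $[0,1]^d\times[0,1]^{d_Y}$ and observed for $i=1,\dots,n$. The latent variables are i.i.d.\ with law $\IP^Z$ on $[0,1]^{d_Z}$ and independent of the observations.

\subsection{Model assumptions}

For $\beta\ge1$ put $\underline\beta=\lceil\beta\rceil-1$. As in \cite{sh}, the H\"older ball $C^\beta(T,K)$ on a cube $T$ consists of all $h:T\to\IR$ with
\[
\sum_{|\nu|_1\le\underline\beta}\|\partial^\nu h\|_\infty+\sum_{|\nu|_1=\underline\beta}\ \sup_{x\ne y}\frac{|\partial^\nu h(x)-\partial^\nu h(y)|}{|x-y|_\infty^{\beta-\underline\beta}}\le K .
\]
We say that a map on a cube has \emph{type} $(r,\beta)$ if each of its components lies in this ball and depends on at most $r$ coordinates.

\begin{defi}[Generator classes]
The class $\cG$ consists of all $g:[0,1]^{d_Z}\to\IR^d$ of type $(d_g,\beta)$. The class $\cG^c$ consists of all compositions
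\[
g=g_{dec}\circ g_{enc,1}\circ g_{enc,0}:[0,1]^{d_Z+d_Y}\to\IR^D\to\IR^{d_g}\to\IR^d
\]
in which $g_{enc,0}$ and $g_{dec}$ have type $(d_g,\beta)$ and $g_{enc,1}$ has type $(D,\tilde\beta)$, where $\tilde\beta\ge\frac{D}{d_g}\beta$. Each factor takes its values in the domain of the next, which is a fixed cube such as $[0,1]^r$ or $[-K,K]^r$.
\end{defi}

\subsection{ReLU neural networks}

Fix $F>0$. For $L,s\in\IN$ and widths $\bp=(p_0,\dots,p_{L+1})$, let $\cR(L,\bp,s)$ be the set of functions
\[
h:\IR^{p_0}\to\IR^{p_{L+1}},\qquad h(x)=W^{(L)}\sigma_{v^{(L)}}W^{(L-1)}\cdots W^{(1)}\sigma_{v^{(1)}}W^{(0)}x,
\]
where $\sigma_v(x)=\sigma(x-v)$ componentwise, subject to three constraints. All entries of the matrices $W^{(l)}\in\IR^{p_{l+1}\times p_l}$ and of the biases $v^{(l)}\in\IR^{p_l}$ lie in $[-1,1]$, at most $s$ of them are non-zero, and $|h|_\infty\le F$ on $[0,1]^{p_0}$. The generator networks and the admissible critics are
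\[
\cR_G:=\cR(L_g,\bp_g,s_g),\qquad \cD:=\{f\in\cR(L_f,\bp_f,s_f):\|f\|_L\le1\}.
\]

\subsection{The unconditional WGAN estimator}

Let $\Epo\in\IN$, and suppose that $m:=n\Epo$ latent variables $Z_1,\dots,Z_m$ are available. Put
\[
W_{1,n}(g):=\sup_{f\in\cD}\{\IP^Xf-\IP^Z(f\circ g)\},\qquad
\hat W_{1,n}(g):=\sup_{f\in\cD}\{\hat\IP_n^Xf-\hat\IP_m^Z(f\circ g)\}.
\]
The estimator $\hat g_n$ is a measurable minimizer of $\hat W_{1,n}$ over $\cR_G$. The excess Bayes risk is $R_n(g):=W_{1,n}(g)-\inf_{\cG}W_{1,n}$.

\subsection{The conditional WGAN estimator}

Here one latent variable is drawn per observation, and
\begin{align*}
W^c_{1,n}(g)&:=\sup_{f\in\cD}\{\IE f(X_1,Y_1)-\IE f(g(Z_1,Y_1),Y_1)\},\\
\hat W^c_{1,n}(g)&:=\sup_{f\in\cD}\frac1n\sum_{i=1}^n\{f(X_i,Y_i)-f(g(Z_i,Y_i),Y_i)\}.
\end{align*}
The estimator $\hat g_n^c$ is a measurable minimizer of $\hat W^c_{1,n}$ over $\cR_G$, and $R^c_n(g):=W^c_{1,n}(g)-\inf_{\cG^c}W^c_{1,n}$.

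\section{Results for the unconditional WGAN}\label{sec_unc}

For a strictly stationary sequence $V=(V_i)_{i\in\IZ}$, the mixing coefficient $\beta_V(k)$ is the total variation distance $\sup_A|\mu(A)-\mu'(A)|$ between the joint law $\mu$ of $(V_i)_{i\le0}$ and $(V_i)_{i\ge k}$ and the product $\mu'$ of their laws.

In both theorems, the constants implied in (i)--(iii) are arbitrary. The constants in the conclusions depend only on these, on $F,\kappa,\alpha$, and on the dimensions and smoothness parameters of the generator class, including $K$.

\begin{thm}[{cf.\ \cite[Theorem 3.4]{hr}}]\label{thm_unc}
Let $m=n\Epo$, $\phi_n=m^{-\frac{2\beta}{2\beta+d_g}}$ and $F\ge K\vee1$. Assume that
\begin{itemize}
\item[(i)] $\log_2(m)\log_2(4d_g\vee4\beta)\le L_g\lesssim\log(m)$,
\item[(ii)] $\min_{i=1,\dots,L_g}p_{g,i}\gtrsim m\phi_n$,
\item[(iii)] $s_g\asymp m\phi_n\log(m)$,
\item[(iv)] $L_f\le L_g$ and $s_f\le s_g$,
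\end{itemize}
and that $\beta_X(k)\le\kappa k^{-\alpha}$ for all $k\in\IN$, where $\kappa,\alpha>1$. Then
\begin{equation}\label{eq_rate}
\IE R_n(\hat g_n)\lesssim r_n:=\Big(\frac{s_fL_f\log(s_fL_f)}{n}\Big)^{1/2}+\phi_n^{1/2}\log(m)^{3/2}.
\end{equation}
Moreover, with probability at least $1-2n^{-1}-2(\frac{\log(n)}{n})^{\frac{\alpha-1}2}$,
\[
R_n(\hat g_n)\lesssim r_n+\Big(\frac{\log(n)}n\Big)^{1/2}.
\]
\end{thm}

This is the statement of \cite{hr}, with $2n^{-1}$ in place of $4n^{-1}$.

\textbf{Remark on dependency}. The delicate part is the probability bound. Consider a class of entropy $H$ and blocks of length $q$. The usual elementary route, by coupling, Bernstein's inequality and a union bound, gives a deviation of order $(H/n)^{1/2}+qH/n$. This forces $q\lesssim(n/H)^{1/2}$. Markov's inequality for the coupling error then gives the exceptional probability $(H/n)^{(\alpha-1)/2}$, which is too large because $H$ may be a power of $n$. In \cite{hr}, Talagrand's inequality avoids this loss. In our proof $H$ determines only the smoothing parameter, and $q$ is chosen independently of it.

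\textbf{Remark on conditions}. Lemma \ref{lem_approx} needs only $s_g\gtrsim m\phi_n$. If (iii) is replaced by $s_g\asymp m\phi_n$, the same proof therefore gives \eqref{eq_rate} with $\log(m)$ in place of $\log(m)^{3/2}$, cf.\ \eqref{eq_final}.

\section{Results for the conditional WGAN}\label{sec_cond}

\begin{thm}[{cf.\ \cite[Theorem 4.3]{hr}}]\label{thm_cond}
Let $m=n$ and $F\ge K\vee1$, and define $\phi_n$ and $r_n$ as in Theorem \ref{thm_unc}. Assume (ii)--(iv) of that theorem, together with
\begin{itemize}
\item[(i)] $\log_2(n)\big(2\log_2(4d_g\vee4\beta)+\log_2(4D\vee4\tilde\beta)\big)\le L_g\lesssim\log(n)$,
\end{itemize}
and assume that $\beta_{X,Y}(k)\le\kappa k^{-\alpha}$ for all $k\in\IN$, where $\kappa,\alpha>1$. Then $\IE R_n^c(\hat g_n^c)\lesssim r_n$. Moreover, with probability at least $1-2n^{-1}-2(\frac{\log(n)}{n})^{\frac{\alpha-1}2}$,
\[
R^c_n(\hat g^c_n)\lesssim r_n+\Big(\frac{\log(n)}n\Big)^{1/2}.
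\]
\end{thm}

Taking for $Y_i$ the lagged values of a time series gives the forecasting bound in \cite[Section 5]{hr}.

\section{Conclusion}\label{sec_concl}

The rates of \cite{hr} follow from Taylor's formula, the inequalities of Jensen and Markov, and a count of parameters. Dependence enters only through \eqref{eq_mix}, which is immediate from the definition of the mixing coefficients. Proposition \ref{prop_dev} does not refer to networks, so it can also be used for other minimum distance estimators with absolutely regular observations.

\appendix

\section{Error decomposition}\label{sec_err}

\subsection{Basic inequality}

We start from the same decomposition as \cite{hr}.

\begin{prop}\label{prop_basic}
We have $R_n(\hat g_n)\le\sqrt d\,A_n+2E_n$, where
\begin{align*}
A_n&:=\sup_{g\in\cG}\inf_{\tilde g\in\cR_G}\|g-\tilde g\|_\infty,\\
E_n&:=\sup_{f\in\cD}|(\hat\IP_n^X-\IP^X)f|+\sup_{f\in\cD,\,g\in\cR_G}|(\hat\IP_m^Z-\IP^Z)(f\circ g)|.
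\end{align*}
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop_basic}]
On $\cR_G$ we have $|\hat W_{1,n}-W_{1,n}|\le E_n$. Since $\hat g_n$ is a minimizer and the critics are 1-Lipschitz, all $\tilde g\in\cR_G$ and $g\in\cG$ satisfy
\[
W_{1,n}(\hat g_n)\le W_{1,n}(\tilde g)+2E_n\le W_{1,n}(g)+\sqrt d\,\|g-\tilde g\|_\infty+2E_n .
\]
Take the infimum over $\tilde g$ and then over $g$.
\end{proof}

\subsection{Approximation error}

We first allow parameters of size $O(1)$. A \emph{tame network} of depth $L\ge1$ is a composition $\Lambda_L\circ\sigma\circ\dots\circ\sigma\circ\Lambda_0$ with affine maps $\Lambda_l$, each coordinate of which involves $O(1)$ variables and has coefficients $O(1)$. Its \emph{size} is the number of hidden neurons.

Tame networks can be run in parallel. They can also be composed by merging adjacent affine maps, in which case depths and sizes add. In a chain of compositions each affine map is merged at most once, so the $O(1)$ bounds do not accumulate. One layer suffices to carry a value forward, to take a maximum, or to clip a value to $[a,b]$, by means of
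\[
\sigma(y)-\sigma(-y),\qquad \sigma(y)-\sigma(-y)+\sigma(z-y),\qquad a+\sigma(y-a)-\sigma(y-b).
\]

\begin{lem}\label{lem_envelope}
Let $h\in C^\beta([0,1]^r,K)$, and let $m\ge2$ and $1\le N\le m$ be integers. There is a tame network $\tilde h$ of depth at most $\log_2(3\beta)\log_2(m)+O(1)$ and size $O(N+\log m)$ such that
\[
\|h-\tilde h\|_\infty\lesssim N^{-\beta/r}+m^{-1/2}.
\]
All constants depend only on $r,\beta,K$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem_envelope}]
\emph{The envelope.} Let $\delta=1/\lfloor N^{1/r}\rfloor\le2N^{-1/r}$. The grid $\Gamma=\{\delta,2\delta,\dots,1\}^r$ has at most $N$ points. For $a\in\Gamma$, let $P_a$ be the Taylor polynomial of $h$ at $a$ of degree $\underline\beta$. Its coefficients in the monomial basis are $O(1)$, and Taylor's formula gives $|h(x)-P_a(x)|\le K|x-a|_\infty^\beta$. Define the penalty
\[
\rho_a(x):=K\beta\sum_{j=1}^r\{\sigma(x_j-a_j-\delta)+\sigma(a_j-x_j-\delta)\}.
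\]
Since $u^\beta\le\delta^\beta+\beta(u-\delta)_+$ for $u\in[0,1]$, we have $|h-P_a|\le K\delta^\beta+\rho_a$. Hence $P_a-\rho_a\le h+K\delta^\beta$ for all $a$. On the other hand, for each $x$ there is an $a$ with $\rho_a(x)=0$, and then $P_a(x)-\rho_a(x)\ge h(x)-K\delta^\beta$. Therefore
\begin{equation}\label{eq_envelope}
\Big\|h-\max_{a\in\Gamma}(P_a-\rho_a)\Big\|_\infty\le K\delta^\beta .
\end{equation}

\emph{The monomials} (cf.\ \cite{yarotsky}). The tent map $\tau(y)=2\sigma(y)-4\sigma(y-\frac12)$ sends $[0,1]$ to itself, and there $\omega(y)=y(1-y)$ satisfies $4\omega=\tau+\omega\circ\tau$. Writing $\tau^k$ for the $k$-th iterate, we get
\[
y^2=y-\sum_{k=1}^\ell4^{-k}\tau^k(y)-4^{-\ell}\omega(\tau^\ell(y)).
\]
Take $\ell=\lceil\frac14\log_2m\rceil$. Started at $(y,y)$, the $\ell$ layers $(u,z)\mapsto(\tau(u),z-4^{-k}\tau(u))$, $k=1,\dots,\ell$, thus compute $y^2$ up to an error $m^{-1/2}$. By the identity $yz=2(\frac{y+z}2)^2-\frac{y^2}2-\frac{z^2}2$ and clipping to $[0,1]$, two numbers in $[0,1]$ can be multiplied up to an error $3m^{-1/2}$ in $\ell+1$ layers of bounded width. Multiplication is Lipschitz on $[0,1]^2$. So $\lceil\log_2\beta\rceil$ rounds of pairwise products give the $O(1)$ monomials of degree at most $\underline\beta$, with error $O(m^{-1/2})$ and size $O(\log m)$. We carry $x$ along.

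\emph{The network.} From these shared monomials, one more layer of size $O(N)$ computes every $P_a-\rho_a$ with error $O(m^{-1/2})$. Their maximum is obtained by pairwise comparisons in $\lceil\log_2N\rceil$ layers of total size $O(N)$, and taking maxima does not increase the error. The error bound now follows from \eqref{eq_envelope}. The depth is at most $(1+\frac14\lceil\log_2\beta\rceil)\log_2m+O(1)$, and $1+\frac14\lceil\log_2\beta\rceil\le\log_2(3\beta)$.
\end{proof}

\begin{lem}\label{lem_approx}
Suppose that $F\ge K$ and $s_g\gtrsim m\phi_n$, and that (i) and (ii) of Theorem \ref{thm_unc} hold. Then $A_n\lesssim\phi_n^{1/2}$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem_approx}]
The zero network gives $A_n\le K$, so we may assume that $m$ is large. Let $g\in\cG$ and $N=\lceil cm\phi_n\rceil$, with a constant $c\in(0,1]$ chosen below. Apply Lemma \ref{lem_envelope} to the components of $g$ in parallel, and clip the outputs to $[-F,F]$. Clipping does not increase the error because $\|g\|_\infty\le F$. The error is thus
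\[
\lesssim N^{-\beta/d_g}+m^{-1/2}\lesssim\phi_n^{1/2}.
\]
Since $\log_2(3\beta)<\log_2(4\beta)$, the depth is at most $L_g$ for large $m$.

It remains to realize this function in $\cR_G$. Carry the outputs forward until the depth equals $L_g\lesssim\log m$, and produce the constant term of the last affine map by a neuron $\sigma(1)$. Let the integer $Q=O(1)$ bound all coefficients. Replace each hidden neuron by $Q^2$ copies. Divide the weights between hidden layers by $Q^2$, and divide all other weights and all biases by $Q$. By induction over the layers, each copy holds $1/Q$ times the original value, so the output is unchanged. All parameters now lie in $[-1,1]$.

The widths and the number of non-zero parameters are $O(N+\log m)$, with a constant that does not depend on $c$. As $m\phi_n$ is a positive power of $m$, they are at most $\min_{1\le i\le L_g}p_{g,i}$ and $s_g$, respectively, if $c$ is small and $m$ is large. Adding inactive neurons gives an element of $\cR_G$.
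\end{proof}

\subsection{Estimation error}

The following count is standard, cf.\ \cite[Lemma 5]{sh}.

\begin{lem}\label{lem_net}
Let $F\ge1$ and $0<\varepsilon\le1$. On the domain $[-F,F]^{p_0}$, every subset of $\cR(L,\bp,s)$ has an $\varepsilon$-net whose cardinality has logarithm
\[
\lesssim s\{L\log(2sL)+\log(1/\varepsilon)\}.
\]
The constant depends only on $p_0,p_{L+1},F$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem_net}]
A hidden neuron whose incoming weights and bias vanish can be deleted. We may therefore take all hidden widths equal to $s$, which leaves $w\lesssim Ls^2$ parameters. Split $[-1,1]$ into $\lceil2/\eta\rceil$ intervals of length at most $\eta$. Group the networks by the positions of their non-zero parameters and by the intervals containing them. There are at most $(1+w\lceil2/\eta\rceil)^s$ groups.

Each neuron sums at most $s$ terms. By induction on $l$, for two networks in one group the values in layer $l$ are bounded by $Fs^l$ and differ by at most $l\eta Fs^l$. Choose $\eta=\varepsilon/((L+1)Fs^{L+1})$, and pick one element of the subset from each group that meets it.
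\end{proof}

The only probabilistic input is the next proposition, which is proved in Appendix \ref{sec_dev}.

\begin{prop}\label{prop_dev}
Let $V$ be strictly stationary with $\beta_V(k)\le\kappa k^{-\alpha}$ for all $k\in\IN$, where $\kappa,\alpha>1$. Let $H\ge1$, and let $\cF$ be a class of measurable functions, bounded by $1$, that has a $2^{-k}$-net with at most $e^{kH}$ elements for every $k\in\IN$. Put $\Delta_n:=\sup_{f\in\cF}|(\hat\IP_n^V-\IP^V)f|$. There is a constant $C=C(\kappa,\alpha)$ such that for $1\le t\le n$,
\begin{equation}\label{eq_dev}
\IE\Big(\Delta_n-C\sqrt{\tfrac{H+t}n}\Big)_+\le C\sqrt{\tfrac tn}\,\Big\{e^{-t}+\big(\tfrac tn\big)^{\frac{\alpha-1}2}\Big\}.
\end{equation}
In particular, by the choice $t=1$ and by Markov's inequality, respectively,
\begin{equation}\label{eq_dev2}
\IE\Delta_n\le4C\sqrt{\tfrac Hn},\qquad
\IP\Big(\Delta_n>2C\sqrt{\tfrac{H+t}n}\Big)\le e^{-t}+\big(\tfrac tn\big)^{\frac{\alpha-1}2}.
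\end{equation}
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm_unc}]
If $s_fL_f=1$, every critic has a vanishing weight matrix and is constant, so $R_n=0$. We may thus assume that $s_fL_f\ge2$.

Generator networks map $[0,1]^{d_Z}$ into $[-F,F]^d$. On this cube the critics are bounded by $F':=F(1+\sqrt d)$, because $|f(0)|\le F$ and $\|f\|_L\le1$. For $f,f'\in\cD$ and $g,g'\in\cR_G$,
\[
\|f\circ g-f'\circ g'\|_\infty\le\sqrt d\,\|g-g'\|_\infty+\sup_{[-F,F]^d}|f-f'|.
\]
By Lemma \ref{lem_net} and (iv), the two function classes in $E_n$, divided by $F'$, therefore satisfy the assumption of Proposition \ref{prop_dev} with
\[
H_f\asymp s_fL_f\log(s_fL_f)\qquad\text{and}\qquad H_g\asymp s_gL_g\log(s_gL_g).
\]
Apply \eqref{eq_dev2} to $X_1,\dots,X_n$ and to the i.i.d.\ sample $Z_1,\dots,Z_m$. With Proposition \ref{prop_basic} and Lemma \ref{lem_approx}, this gives
\begin{equation}\label{eq_final}
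\IE R_n(\hat g_n)\lesssim\phi_n^{1/2}+\Big(\frac{H_f}n\Big)^{1/2}+\Big(\frac{H_g}m\Big)^{1/2}.
\end{equation}
By (i) and (iii) we have $m\ge2$ and $H_g\lesssim m\phi_n\log(m)^3$, which proves \eqref{eq_rate}.

The probability statement is empty for $n\le2$. For $n\ge3$, take $t=\log n$ in both applications of \eqref{eq_dev2}. Since $m\ge n$, each exceptional event has probability at most $n^{-1}+(\log(n)/n)^{(\alpha-1)/2}$. Outside these two events, $R_n(\hat g_n)$ obeys the bound in \eqref{eq_final} with the additional term $(\log(n)/n)^{1/2}$.
\end{proof}

\subsection{The conditional case}

\begin{proof}[Proof of Theorem \ref{thm_cond}]
Proposition \ref{prop_basic} holds for $R_n^c(\hat g_n^c)$ with the same proof. Now $A_n$ is defined with $\cG^c$. The two terms of $E_n$ are the suprema of the empirical process of $(X_i,Y_i)$ over $\cD$ and of the empirical process of $(Z_i,Y_i)$ over the functions $(z,y)\mapsto f(g(z,y),y)$.

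\emph{Approximation error.} After affine changes of variables, the three factors of $g\in\cG^c$ are defined on unit cubes and have H\"older radius $O(1)$. Apply Lemma \ref{lem_envelope} to their components with $m=n$ and $N=\lceil cn\phi_n\rceil$. Clip the two inner outputs to the unit cube and the final output to $[-F,F]^d$, and compose. The factors are Lipschitz, since H\"older exponents are at least $1$. As $\tilde\beta/D\ge\beta/d_g$, the total error is
\[
\lesssim N^{-\beta/d_g}+N^{-\tilde\beta/D}+n^{-1/2}\lesssim\phi_n^{1/2}.
\]
The size is $O(N+\log n)$. The depth is at most $\{2\log_2(3\beta)+\log_2(3\tilde\beta)\}\log_2n+O(1)$, which does not exceed $L_g$ for large $n$. The proof of Lemma \ref{lem_approx} realizes this network in $\cR_G$. Hence $A_n\lesssim\phi_n^{1/2}$.

\emph{Estimation error.} Adjoining the independent i.i.d.\ sequence $(Z_i)$ to $(Y_i)$ replaces the laws $\mu$ and $\mu'$ in the definition of $\beta_Y(k)$ by their products with one and the same probability measure. Thus $\beta_{Z,Y}(k)=\beta_Y(k)\le\beta_{X,Y}(k)$, and Proposition \ref{prop_dev} applies to both samples. The proof of Theorem \ref{thm_unc} now carries over, with $m=n$, the cube $[-F,F]^{d+d_Y}$ and $F'=F(1+\sqrt{d+d_Y})$.
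\end{proof}

\section{A deviation bound for absolutely regular sequences}\label{sec_dev}

Let $V$ be as in Proposition \ref{prop_dev}, and put $B:=1+\kappa\sum_{k\ge1}k^{-\alpha}$. Suppose that the random vector $\zeta$ is a function of $(V_i)_{i\le j}$ and that $\zeta'$ is a function of $(V_i)_{i\ge j+k}$. Let $\zeta^*$ be a copy of $\zeta'$ that is independent of $\zeta$. The laws of $(\zeta,\zeta')$ and $(\zeta,\zeta^*)$ are within total variation distance $\beta_V(k)$, so
\begin{equation}\label{eq_mix}
\IE h(\zeta,\zeta')\le\IE h(\zeta,\zeta^*)+2\|h\|_\infty\,\beta_V(k)
\end{equation}
for every bounded measurable $h$ on the product of the ranges of $\zeta$ and $\zeta'$.

\subsection{Smooth functions of partial sums}

In this subsection $\xi_1,\xi_2,\dots$ are centered random vectors of a common finite dimension, such that $\xi_i$ is a function of $V_i$ and $|\xi_i|_\infty\le1$. For a matrix $A$, write $\|A\|:=\sup\{|y^\top Az|:|y|_\infty,|z|_\infty\le1\}$.

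\begin{lem}[One block, cf.\ \cite{rio,dm}]\label{lem_taylor}
Let $T$ be the sum of $q$ consecutive $\xi_i$. If $\Phi$ is twice continuously differentiable and $\|\nabla^2\Phi(y)\|\le M$ for $|y|_\infty\le q$, then
\[
\IE\Phi(T)\le\Phi(0)+2BMq.
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem_taylor}]
Number the summands $1,\dots,q$, and let $S_0=0,S_1,\dots,S_q=T$ be the partial sums. The vector $G_i:=\nabla\Phi(S_i)-\nabla\Phi(S_{i-1})$ satisfies $|G_i|_1\le M$ and is determined by the observations up to time $i$. By Taylor's formula,
\[
\Phi(T)-\Phi(0)\le\sum_{l=1}^q\nabla\Phi(S_{l-1})^\top\xi_l+\frac{Mq}2
=\nabla\Phi(0)^\top T+\sum_{1\le i<l\le q}G_i^\top\xi_l+\frac{Mq}2 .
\]
We have $\IE T=0$. Since $\xi_l$ is centered, \eqref{eq_mix} gives $\IE G_i^\top\xi_l\le2M\beta_V(l-i)$. The double sum therefore has expectation at most $2(B-1)Mq$.
\end{proof}

\begin{lem}[Separated blocks]\label{lem_blocks}
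Let $\Psi$ be twice continuously differentiable with $|\nabla\Psi|_1\le1$ and $\|\nabla^2\Psi\|\le\lambda$ everywhere. Let $T_1,\dots,T_J$ be the sums of the $\xi_i$ over $J\ge0$ successive blocks of length $q$, separated by gaps of length $q$. Then for $t\ge0$,
\[
\IE\Big(\Psi(T_1+\dots+T_J)-\Psi(0)-6BJ(\lambda q+1)-qt\Big)_+\le qe^{-t}+2Jq\,\beta_V(q).
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem_blocks}]
Put $\psi:=(\Psi-\Psi(0))/q$ and $c:=6B(\lambda+1/q)$. Fix $x$, and let $\Phi(y):=e^{\psi(x+y)-\psi(x)}$. For $|y|_\infty\le q$ the exponent lies in $[-1,1]$, and so $\|\nabla^2\Phi(y)\|\le e(\lambda/q+1/q^2)$. Lemma \ref{lem_taylor} yields
\[
\IE e^{\psi(x+T_j)-\psi(x)}\le1+2eB(\lambda+1/q)\le e^c .
\]
By Jensen's inequality, the functions $\varphi_j(x):=\log(1+e^{\psi(x)-cj-t})$ therefore satisfy
\[
\IE\varphi_j(x+T_j)\le\varphi_{j-1}(x)\qquad\text{for every fixed }x.
\]
The map $u\mapsto\log(1+e^u)$ is 1-Lipschitz, so $h(x,y):=\varphi_j(x+y)-\varphi_j(x)$ is bounded by $1$ for $|y|_\infty\le q$. Let $S_j:=T_1+\dots+T_j$, and apply \eqref{eq_mix} to $h(S_{j-1},T_j)$. This gives
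\[
\IE\varphi_j(S_j)\le\IE\varphi_j(S_{j-1}+T_j^*)+2\beta_V(q)\le\IE\varphi_{j-1}(S_{j-1})+2\beta_V(q).
\]
Since $\varphi_0(0)\le e^{-t}$, it follows that $\IE\varphi_J(S_J)\le e^{-t}+2J\beta_V(q)$. Finally, use $\varphi_J\ge(\psi-cJ-t)_+$ and multiply by $q$.
\end{proof}

\subsection{Smoothing the supremum}

\begin{proof}[Proof of Proposition \ref{prop_dev}]
For $f\in\cF$, let $\pi_kf$ be a nearest element of the $2^{-k}$-net, and let $\pi_0f=0$. The sets
\[
U_k:=\Big\{\pm\tfrac{2^k}6(\pi_kf-\pi_{k-1}f):f\in\cF\Big\},\qquad k=1,\dots,n,
\]
consist of functions bounded by $\frac12$ and have at most $2e^{(2k-1)H}\le e^{2kH}$ elements. Each of $f$ and $-f$ lies within $2^{-n}$ of a sum $6\sum_{k=1}^n2^{-k}u_k$ with $u_k\in U_k$. For $i\le n$, let $\xi_i$ be the vector with coordinates $u(V_i)-\IE u(V_i)$, indexed by the pairs $(k,u)$ with $u\in U_k$. For $i>n$, let $\xi_i=0$. Define
\[
\Psi(x):=\sum_{k=1}^n2^{-k}\,\frac1\lambda\log\sum_{u\in U_k}e^{\lambda x_{k,u}},\qquad\lambda:=\sqrt{H/n}.
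\]
The function $\lambda^{-1}\log\sum_ue^{\lambda x_{k,u}}$ dominates $\max_ux_{k,u}$. Its gradient is a probability vector. Its Hessian, evaluated at $(y,z)$, is $\lambda$ times the covariance of $y$ and $z$ under this probability vector, and is thus at most $\lambda|y|_\infty|z|_\infty$ in absolute value. Consequently
\[
|\nabla\Psi|_1\le1,\qquad\|\nabla^2\Psi\|\le\lambda,\qquad\Psi(0)\le\sum_{k\ge1}2^{-k}\frac{2kH}\lambda=4\sqrt{nH}.
\]

Let $q:=\lceil\sqrt{n/t}\,\rceil$, so that $\sqrt{n/t}\le q\le2\sqrt{n/t}$ and $q\le n$. Cover $\{1,\dots,n\}$ by $\lceil n/q\rceil$ consecutive blocks of length $q$. Let $S'$ and $S''$ be the sums of the $\xi_i$ over the odd and the even blocks. Then
\begin{equation}\label{eq_dom}
n\Delta_n\le6\sum_{k=1}^n2^{-k}\max_{u\in U_k}(S'+S'')_{k,u}+2n2^{-n}\le6\Psi(S')+6\Psi(S'')+1 .
\end{equation}
Each of $S'$ and $S''$ involves $J\le\lceil n/(2q)\rceil\le n/q$ blocks. Therefore
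\begin{align*}
\Psi(0)+6BJ(\lambda q+1)+qt&\le(4+6B)\sqrt{nH}+(6B+2)\sqrt{nt}\\
&\le18B\sqrt{n(H+t)}.
\end{align*}
For $S\in\{S',S''\}$, Lemma \ref{lem_blocks} now gives
\[
\IE\Big(\Psi(S)-18B\sqrt{n(H+t)}\Big)_+\le qe^{-t}+2\kappa nq^{-\alpha}\le2\kappa\sqrt{nt}\,\Big\{e^{-t}+\big(\tfrac tn\big)^{\frac{\alpha-1}2}\Big\}.
\]
Together with \eqref{eq_dom}, this proves \eqref{eq_dev} with $C=217B\vee24\kappa$.
\end{proof}

\end{document}
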